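# Pseudolikelihood and Gibbs Sampling for Arbitrary Distributions Under Heavy-Tailed Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical generative model for discrete data fits the one-coordinate conditionals by pseudolikelihood and runs the Gibbs sampler on them. Its known guarantees require the data distribution to mix rapidly or to have few modes, and the method can fail without such a condition. We show that the condition can be removed by corrupting the training data at a hidden, heavy-tailed rate. For strings of $n$ symbols from an alphabet of size $q$, we construct one channel that moves every distribution by at most $\delta$ in total variation and makes the relaxation time of its Gibbs sampler at most
$$n+\Big(\frac{2n\arccos(q^{-1/2})}{\operatorname{artanh}\sqrt\delta}\Big)^2 .$$
For every fixed $q$ and $\delta$, this is optimal among all channels as $n\to\infty$, including the leading constant. The sampler starts from uniform noise and tolerates conditionals that are accurate only on average. With a second channel, a first exit rule computed from the same conditionals removes the bias. It samples any distribution to accuracy $\eta$ with $O(n^2\log n\log^2(1/\eta))$ expected evaluations, under an accuracy requirement that is optimal for that channel up to logarithms. Consequently, $\tilde O(n^2\log|\mathcal M|/\eta^2)$ samples suffice for pseudolikelihood to learn a sampler for any member of any finite model class $\mathcal M$.

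## 1 Introduction

Pseudolikelihood [1] is a standard tool for fitting high-dimensional discrete distributions, since it avoids the normalizing constant and reduces learning to classification. It underlies dependency networks [2] and the generative use of masked language models [3]. Given samples from a law $p$ on $\Omega=[q]^n$, one fits conditionals $\hat p_1,\dots,\hat p_n$ by minimizing an empirical version of
$$L(\hat p)\triangleq-\frac1n\sum_{i=1}^n\mathbb E_{Y\sim p}\log\hat p_i(Y_i\mid Y_{-i}),\tag{1}$$
where $Y_{-i}$ denotes all coordinates except the $i$-th. New strings are generated by the Gibbs sampler, also called Glauber dynamics. At step $k$ it draws a uniform coordinate $I$ and sets
$$\hat Y^{k+1}_{-I}=\hat Y^k_{-I},\qquad \hat Y^{k+1}_I\sim\hat p_I(\cdot\mid\hat Y^k_{-I}).\tag{2}$$

Both stages break down on multimodal data. If $p$ is supported on the two strings $0^n$ and $1^n$, then (1) carries no information about their weights, and (2) never moves between them. Existing theory therefore restricts the distribution. Koehler, Heckett and Risteski [4] bound the error of pseudolikelihood under approximate tensorization of entropy, a strong form of rapid mixing. Li et al. [5] relate the efficiency of masked prediction to the Poincaré constant of the associated sampler. Koehler, Lee and Vuong [6] need only a $k$-th order spectral gap, which holds for mixtures of $k$ rapidly mixing laws. They start the chain from $\tilde O(k)$ data points, so their cost grows with the number of modes.

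Guarantees for general distributions have come from changing the algorithm. Discrete diffusion models learn separate conditionals at each noise level and follow a schedule [7]. The Glauber generative model [8] likewise makes the dynamics time dependent in order to avoid exponential mixing times. On $\mathbb R^d$, Qin and Risteski [9] add the noise level to the state and obtain a polynomial Poincaré constant for Gaussian mixtures with a shared covariance and any number of components. Theirs is the closest precedent for our mixing bound. Denoisers that are not told the noise level are analyzed in [10], under low intrinsic dimension. Smoothing of binary data at a fixed rate is studied in [11], where sampling becomes easier at high noise.

This leaves open whether the original method can be made universal. Is there a data-independent corruption of the training set after which (1) and (2) succeed in polynomially many steps for *every* distribution? If so, what is the smallest possible cost?

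We answer the first question positively, and we settle the second for the relaxation time. Let $\mu$ be the data distribution, $Q$ a channel on $\Omega$, and $\mu Q$ the law of a corrupted sample. Theorems 2 and 3 show that, for fixed $q\ge2$ and $\delta\in(0,1)$,
$$\inf_Q\ \sup_\mu\ t_{\rm rel}(\mu Q)=(1+o(1))\Big(\frac{2n\arccos(q^{-1/2})}{\operatorname{artanh}\sqrt\delta}\Big)^2.\tag{3}$$
Here $t_{\rm rel}$ is the relaxation time of the Gibbs sampler, and the infimum is over all channels that move every distribution by at most $\delta$. We then show that a stopping rule removes the bias (Theorem 4), and we determine how accurate the conditionals must be for this purpose (Theorem 5). To our knowledge, these are the first polynomial guarantees for (1) and (2) that assume nothing about the data distribution.

**Notations.** Throughout, $n,q\ge2$. We write $\nu$ for the uniform law on $\Omega$, $\nu f$ for the mean of $f$ under $\nu$, and $d$ for the Hamming distance. We use $\|a-b\|_{TV}=\sup_A|a(A)-b(A)|$ and $H^2(a,b)=\sum(\sqrt a-\sqrt b)^2$, so that $H^2\le\mathrm{KL}\le\chi^2$. Norms and inner products of functions are those of $L^2(p)$. The letters $c,C$ denote positive universal constants.

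## 2 Technical Background

**Relaxation time and tensorization.** Let $P$ be the kernel of (2) with the exact conditionals $p_i$ of $p$. It is an average of orthogonal projections of $L^2(p)$, so its spectrum lies in $[0,1]$. Its Dirichlet form is
$$\mathcal E(f)\triangleq\langle f,(I-P)f\rangle=\frac1n\sum_{i}\mathbb E_p\operatorname{Var}(f(Y)\mid Y_{-i}).$$
The relaxation time $t_{\rm rel}(p)$ is the least $T\le\infty$ such that $\operatorname{Var}_pf\le T\mathcal E(f)$ for all $f$. The approximate tensorization constant $C_{AT}(p)$ is the least constant such that
$$\operatorname{Ent}_pf\le C_{AT}(p)\sum_i\mathbb E_p\operatorname{Ent}(f\mid Y_{-i})\qquad\text{for all } f\ge0,$$
where $\operatorname{Ent}f=\mathbb E[f\log(f/\mathbb Ef)]$. This constant governs the bounds of [4]. We use two classical facts.

**Theorem 1** ([12, Theorem 12.4], [13, Theorem A.1]). *Suppose that $p_{\min}\triangleq\min_yp(y)>0$. From any initial state, the Gibbs sampler is within total variation $\eta$ of $p$ after $\lceil t_{\rm rel}(p)\log(1/(\eta p_{\min}))\rceil$ steps. Moreover, $\operatorname{Ent}_p(f^2)\le(2+\log(1/p_{\min}))\operatorname{Var}_pf$ for all $f$.*

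Since $\operatorname{Var}\sqrt f\le\operatorname{Ent}f$, the second fact gives
$$C_{AT}(p)\le\frac{t_{\rm rel}(p)}n\Big(2+\log\frac1{p_{\min}}\Big).\tag{4}$$

**Corruption channels.** A channel is a Markov kernel on $\Omega$. It has *distortion at most $\delta$* if $\|\mu Q-\mu\|_{TV}\le\delta$ for all $\mu$, which is equivalent to $Q(x,x)\ge1-\delta$ for all $x$.

Let $N_u$ be the channel that independently replaces each symbol, with probability $u$, by a uniformly chosen different symbol. Thus $N_0$ is the identity and $N_{1-1/q}(x,\cdot)=\nu$. Our channels are mixtures of the $N_u$. They are heavy tailed in the sense that every order of magnitude of $d(X,Y)$ up to $n$ has at least inverse polynomial probability. Random rates of this kind are used as mutation operators in evolutionary search [14].

**Tempering.** Connecting modes through a family of smoother laws is the idea of simulated tempering [15], and Madras and Piccioni [16] compare tempering with a single chain for the mixture of these laws. Bounding a Poincaré constant by decomposing a measure into simple components is also well established [9, 17, 18]. We use these ideas, together with the parametrization of a path of laws by Fisher information [19].

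## 3 Assumptions and the Main Results

The data distribution $\mu$ on $\Omega$ is arbitrary. Our assumptions concern only the corruption and the quality of the fit. Put
$$\ell\triangleq2\arccos(q^{-1/2})<\pi,\qquad z\triangleq\operatorname{artanh}\sqrt\delta\ge\sqrt\delta .$$

**A1.** The training law is $p=\mu Q$, where $Q$ is one of the following channels.

- $Q_\delta$, for $\delta\in(0,1)$. Draw $t\in[0,1]$ from the law that has an atom of mass $1-\delta$ at $t=1$ and the density $\omega(t)=z\sqrt\delta/\cosh^2(zt)$ on $[0,1)$. Apply $N_{u(t)}$ with $u(t)=\sin^2((1-t)\ell/2)$.
- $Q_{\rm flat}$. Draw $\rho$ uniformly from $[0,1]$. Independently resample each symbol uniformly from $[q]$ with probability $\rho$; that is, apply $N_{(1-1/q)\rho}$.

The rate is drawn afresh for each training string. Neither the learner nor the sampler observes it. Under both channels, $p$ has full support.

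**A2.** The learned conditionals satisfy
$$\frac1n\sum_i\mathbb E_pH^2\big(p_i(\cdot\mid Y_{-i}),\hat p_i(\cdot\mid Y_{-i})\big)\le\varepsilon^2 .$$

Since $H^2\le\mathrm{KL}$, **A2** holds whenever the excess risk $L(\hat p)-L(p)$ is at most $\varepsilon^2$. The $\hat p_i$ need not be the conditionals of any joint law.

Our first result concerns the unmodified sampler (2).

**Theorem 2.** *Let $p=\mu Q_\delta$. Then $\|p-\mu\|_{TV}\le\delta$ and*
$$t_{\rm rel}(p)\le T_\delta\triangleq n+\frac{n^2\ell^2}{z^2}\le n+\frac{\pi^2n^2}\delta .$$
*Under* **A2**, *if $\hat Y^0\sim\nu$ and $K\ge T_\delta$, then*
$$\|\operatorname{Law}(\hat Y^K)-\mu\|_{TV}\le\delta+\tfrac12e^{-K/T_\delta}+4\varepsilon\big(4\sqrt K+\sqrt{T_\delta}\log_2(2K)\big).\tag{5}$$
*If $\delta\ge q^{-n}$, then also $C_{AT}(p)\le Cn^2\log(q)/\delta$, and the exact chain is within $1/4$ of $p$ after $Cn^3\log(q)/\delta$ steps from every initial state.*

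For $\delta\le1/3$, it follows that $O(n^2\delta^{-1}\log(1/\delta))$ steps give error $3\delta$ whenever $\varepsilon\le c\,\delta^{3/2}/(n\log(n/\delta))$. Neither bound depends on the alphabet size or on the number of modes.

The next theorem gives the matching lower bounds.

**Theorem 3.**

*(i) Fix $q$ and $\delta\in(0,1)$, and let $n\to\infty$. For every channel $Q$ of distortion at most $\delta$, there is a law $\mu$ with at most two atoms such that $t_{\rm rel}(\mu Q)\ge(1-o(1))T_\delta$. The term $o(1)$ is uniform in $Q$.*

*(ii) Let $x,x'$ differ in every coordinate, and let $1\le b<n/2$ be an integer with $b/n\to\gamma<1/2$. Suppose that $p$ is within total variation $\psi\in(0,1/2)$ of a law that gives mass $1/2$ to each of the balls $\{d(x,\cdot)<b\}$ and $\{d(x',\cdot)<b\}$. Then*
$$t_{\rm rel}(p)\ge\big(\arcsin^2(1-2\gamma)-o(1)\big)(1-2\psi)\frac{n^2}\psi,$$
*where $o(1)$ depends only on $n$ and $b$.*

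*(iii) For $n\ge C$, there is a law $\mu$ such that, for every $\delta\in(0,1/2]$, every $p$ with $\|p-\mu\|_{TV}\le\delta$ has $C_{AT}(p)\ge cn^2\log(q)/\delta$.*

**Relaxation time versus distortion.** Theorem 2 and part (i) prove (3). Part (ii) with $b=1$ also covers perturbations that are designed with full knowledge of $\mu$. In the limit $n\to\infty$, $\delta\to0$, such perturbations do not improve on $Q_\delta$ in the worst case when $q=2$, and they gain at most a factor $4$ for larger $q$. By part (iii), the tensorization bound in Theorem 2 has the optimal order as well.

**Relaxation time versus tails of the corruption.** Suppose that a channel changes $n/4$ or more symbols with probability at most $\psi\le1/4$. By part (ii), the uniform law on $\{x,x'\}$ has relaxation time $\Omega(n^2/\psi)$ after corruption. Polynomial mixing therefore requires heavy tails. Similarly, independent corruption at a fixed rate $u<1/2$ leaves the relaxation time exponential in $n$, as one sees by taking $u<\gamma<1/2$.

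By Theorem 3, a Gibbs sampler whose equilibrium is $\delta$-close to $\mu$ must pay a factor $1/\delta$ in the worst case. We avoid this factor by using $Q_{\rm flat}$ and stopping at a random time. Define
$$\hat r(y)\triangleq\Big(n+1-\sum_{i=1}^n\frac1{q\,\hat p_i(y_i\mid y_{-i})}\Big)_+ ,\tag{6}$$
with $1/0=\infty$. For $\eta\in(0,1/2]$, set
$$T_0=100n^2\log(2n),\quad J=\lceil T_0/n\rceil,\quad B=22\log(72/\eta),\quad K_0=\lceil T_0\log(4B/\eta)\rceil .$$

One *round* runs (2) from $\nu$ for $K=K_0+nJ$ steps and records $Z_j=\hat Y^{K_0+nj}$ for $j=1,\dots,J$. It draws an independent uniform $U\in[0,BJ]$ and computes the first exit time
$$\tau\triangleq\min\{j\le J:\hat r(Z_1)+\dots+\hat r(Z_j)\notin[0,U]\}.$$
If $\tau$ exists, the output is $Z_\tau$. Otherwise a new independent round begins.

**Theorem 4.** *Let $p=\mu Q_{\rm flat}$, and suppose that* **A2** *holds with*
$$\varepsilon\le\frac{c\,\eta}{n\,\big(\log(2n)\log(1/\eta)\big)^{3/2}}.\tag{7}$$
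*Then the output is within total variation $\eta$ of $\mu$. The expected number of evaluations of one-coordinate conditionals is at most $Cn^2\log(2n)\log^2(1/\eta)$.*

**Corollary 1.** *Let $\mathcal F$ be a finite class of systems of conditionals that contains the system of $\mu Q_{\rm flat}$. Corrupt $m$ independent samples of $\mu$ with $Q_{\rm flat}$, choose one uniform coordinate in each, and let $\hat p\in\mathcal F$ maximize the conditional likelihood of the chosen coordinates. If*
$$m\ge C\,\frac{n^2\log^3(2n)\log^3(1/\eta)}{\eta^2}\log\frac{|\mathcal F|}\beta,$$
*then the conclusions of Theorem 4 hold with probability at least $1-\beta$.*

A finite class $\mathcal M$ of distributions containing $\mu$ gives such a class with $|\mathcal F|\le|\mathcal M|$. The bound is then within a factor $\tilde O(n^2)$ of the usual bound $\log|\mathcal M|/\eta^2$ for maximum likelihood, whatever the geometry of the class.

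The factor $n$ in (7) cannot be removed by a better sampler.

**Theorem 5.** *Let $q=2$, $n\ge11$ and $0<\varepsilon\le3/n$. For every algorithm whose only information about $\mu$ is $\hat p$, there are $\mu$ and $\hat p$ satisfying* **A2** *for $p=\mu Q_{\rm flat}$ such that the output is at total variation distance at least $n\varepsilon/12$ from $\mu$.*

**Generality versus representation.** As with diffusion models, the learner must represent the conditionals of the *corrupted* law. These may be harder to compute than those of $\mu$, so the theorems do not give efficient samplers for arbitrary explicitly specified spin systems. We also claim no speed advantage over autoregressive sampling, which uses $n$ evaluations of different conditionals.

## 4 Proof Overview

The upper bounds rest on a Poincaré inequality that is anchored at the uniform law:
$$\mathbb E_p(f-\nu f)^2\le T\,\mathcal E(f)\qquad\text{for all }f.\tag{8}$$
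Given the clean string and the rate, the corrupted string has independent coordinates. The Dirichlet form therefore controls the conditional variance of $f$. By the Cramér–Rao inequality, this variance controls how fast the conditional mean changes with the rate. At the highest rate, the conditional mean is $\nu f$ for every clean string, so the modes never have to be compared with one another.

What remains is a Hardy inequality in the single variable $t$. For $Q_\delta$, its extremal function is $\sinh(zt)$. The same function, composed with the distance to a data point, is the test function for Theorem 3(i). This is why the constants match.

The left side of (8) equals $\operatorname{Var}_pf+(\mathbb E_pf-\nu f)^2$. Hence (8) gives both a spectral gap and control of the uniform initialization.

To treat learned conditionals, we compare the laws of entire trajectories, so that one estimate transfers every event, including those defined by an exit time. This technique is used for discretized diffusions in [20] and for Lévy-driven dynamics in [21]. We apply it on time blocks of doubling length, which avoids paying the initial density ratio at every step.

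For Theorem 4, we show that the exact conditionals of $p=\mu Q_{\rm flat}$ reveal the density ratio:
$$r(y)\triangleq\frac{\mu(y)}{p(y)}=n+1-\sum_{i=1}^n\frac1{q\,p_i(y_i\mid y_{-i})}.\tag{9}$$
This is a resolvent identity for the resampling semigroup. A round is then rejection sampling along a trajectory. Its bias comes from trajectories whose total weight exceeds $BJ$, and we show that these are exponentially rare in $B$. The construction resembles the backtracking walk of Sinclair and Jerrum [22], which also moves diffusively through $n$ levels and keeps only complete states. Random stopping for time-homogeneous generative diffusions appears in [23].

## 5 Illustration

Let $q=2$ and let $\mu$ be uniform on $\{0^n,1^n\}$. Under $Q_{\rm flat}$, the coordinates are independent coin flips with a common, uniformly distributed bias. The conditionals are given by Laplace's rule of succession: if $j$ of the other coordinates equal $1$, then $p_i(1\mid y_{-i})=(j+1)/(n+1)$.

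The number of ones is therefore a birth and death chain with uniform stationary law. It moves from $k$ to $k+1$ with probability $(n-k)(k+1)/(n(n+1))$. The mean time to travel from $0^n$ to $1^n$, which is infinite without corruption, becomes
$$\sum_{k=0}^{n-1}\frac{n(n+1)}{n-k}=(1+o(1))\,n^2\log n .$$
Formula (9) equals $(n+1)/2$ at the two constant strings and $0$ elsewhere. With exact conditionals, the exit rule thus outputs only clean strings.

For an example with many modes, split $n=b^2$ coordinates into $b\ge2$ blocks of length $b$. Let each block independently be all ones, with an unknown probability in $\{1/3,2/3\}$, and otherwise all zeros. These $2^b$ models have the same conditionals on their common support, so uncorrupted pseudolikelihood cannot distinguish them. Each has $2^{\sqrt n}$ isolated modes, so the requirement in [6] is superpolynomial. Corollary 1 gives a sampler from $\tilde O(n^{5/2}/\eta^2)$ observations.

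## 6 Conclusion

Corruption at a hidden, heavy-tailed rate makes pseudolikelihood and Gibbs sampling work for every distribution on a finite product space. We determined the asymptotically exact trade-off between distortion and relaxation time, and the optimal order of the tensorization constant. We also removed the distortion with an exit rule. We have not determined whether the additional factor $n\log q$ in Theorem 2 is needed for total variation mixing from the worst initial state.

## 7 Appendix

### 7.1 Proof of Theorem 2

*Proof.* Since $u(1)=0$, we have $Q_\delta(x,x)\ge1-\delta$, which bounds the distortion. Lemma 1 gives (8) with $T=T_\delta$, and hence the bound on $t_{\rm rel}$.

By Lemma 2, the exact chain started from $\nu$ is within $\frac12e^{-K/T_\delta}$ of $p$ at time $K$. Lemma 3 and the triangle inequality then give (5).

Lemma 2 with $k=0$ gives $q^{-2n}/p(y)\le1+T_\delta$ for every $y$. If $\delta\ge q^{-n}$, this yields $\log(1/p_{\min})\le Cn\log q$. The last two claims follow from (4) and Theorem 1. ∎

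**Lemma 1.** *The law $p=\mu Q_\delta$ satisfies (8) with $T=T_\delta$.*

*Proof.* Fix $x$, and let $m(t)$ and $v(t)$ be the mean and variance of $f$ under $N_{u(t)}(x,\cdot)$. Since $u(0)=1-1/q$, we have $m(0)=\nu f$. Since $u'^2=\ell^2u(1-u)$, Lemma 9(a) gives $m'(t)^2\le n\ell^2v(t)$ for $0<t<1$.

Let $\Pi$ be the law of $t$, and put $F(t)=\sinh(zt)$. By the definition of $z$,
$$\cosh^2z=\frac1{1-\delta},\qquad\sinh^2z=\frac\delta{1-\delta}.\tag{10}$$
Hence, for $s<1$,
$$\int_{[s,1]}F\,d\Pi=\sqrt\delta\Big(\frac1{\cosh(zs)}-\frac1{\cosh z}\Big)+(1-\delta)\sinh z=\frac{\sqrt\delta}{\cosh(zs)}=\frac{\omega(s)F'(s)}{z^2}.$$
By Cauchy–Schwarz, $(m(t)-m(0))^2\le F(t)\int_0^tm'(s)^2/F'(s)\,ds$. Integrating against $\Pi$ and exchanging the integrals, we get
$$\int(m-\nu f)^2\,d\Pi\le\frac1{z^2}\int_0^1m'(s)^2\omega(s)\,ds\le\frac{n\ell^2}{z^2}\int v\,d\Pi .$$
Therefore
$$\mathbb E[(f(Y)-\nu f)^2\mid X=x]\le\Big(1+\frac{n\ell^2}{z^2}\Big)\int v\,d\Pi.$$
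Average over $x\sim\mu$ and apply Lemma 9(b). ∎

**Lemma 2.** *Let $p$ have full support and satisfy (8). Let $g_k$ be the density of $\nu P^k$ with respect to $p$. Then $\|g_k-1\|^2\le T/(2k+1)$ for all $k\ge0$, and $\|g_k-1\|^2\le e^{-2k/T}$ for $k\ge T/2$.*

*Proof.* Expand $g_0-1=\sum_jc_je_j$ in orthonormal eigenfunctions of $P$ with mean zero. By (8), their eigenvalues $\lambda_j$ lie in $[0,1-1/T]$. Put
$$N=\sum_j\frac{c_j^2}{1-\lambda_j},\qquad f=\sum_j\frac{c_je_j}{1-\lambda_j}.$$
Then $\nu f-\mathbb E_pf=N=\mathcal E(f)$. Thus (8) gives $N^2\le TN$, that is, $N\le T$.

By reversibility $g_k=P^kg_0$, so
$$\|g_k-1\|^2=\sum_jc_j^2\lambda_j^{2k}\le T\max_j(1-\lambda_j)\lambda_j^{2k}.$$
The first claim follows from $(1-\lambda)\lambda^{2k}\le1/(2k+1)$. For the second, use $\lambda^{2k}\le e^{-2k(1-\lambda)}$ and the fact that $s\mapsto se^{-2ks}$ decreases on $[1/T,\infty)$ when $k\ge T/2$. ∎

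**Lemma 3.** *Let $p$ be as in Lemma 2, and assume* **A2**. *The laws of the first $K\ge1$ steps of the exact and learned chains, both started from $\nu$, are within total variation*
$$4\varepsilon\big(4\sqrt K+\sqrt T\log_2(2K)\big).$$

*Proof.* Regard a step as the pair consisting of the chosen coordinate and the new symbol. From a state $y$, the squared Hellinger distance between the two laws of a step is
$$h(y)=\frac1n\sum_iH^2\big(p_i(\cdot\mid y_{-i}),\hat p_i(\cdot\mid y_{-i})\big),$$
and $\mathbb E_ph\le\varepsilon^2$.

Split the steps into blocks $j=0,\dots,\lfloor\log_2K\rfloor$, where block $j$ starts at time $k_j=2^j-1$ and has at most $2^j$ steps. Put $G_j=\sum_{k<2^j}P^kh$. Stationarity gives $\mathbb E_pG_j\le2^j\varepsilon^2$. By Lemma 10, the two laws of block $j$ started from $y$ are within $4\sqrt{G_j(y)}$.

Consider the hybrid chains that use the exact kernel before block $j$ and the learned kernel from that block on. Consecutive hybrids use different kernels only in block $j$, and both enter it with law $g_{k_j}p$. By Cauchy–Schwarz and Lemma 2, their distance is at most
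$$4\,\mathbb E_p\big[g_{k_j}\sqrt{G_j}\big]\le4\varepsilon\,2^{j/2}\|g_{k_j}\|\le4\varepsilon\big(2^{j/2}+\sqrt T\big).$$
Sum over $j$, using $\sum_j2^{j/2}\le4\sqrt K$. ∎

### 7.2 Proof of Theorem 3

For $0\le k\le n$, define
$$a_k\triangleq\sum_{j=0}^{k-1}\frac1{\sqrt{(j+1)(n-j)}} .$$
The $j$-th term is at most $n^{-1/2}$. It is also at most the integral of $(s(1-s))^{-1/2}$ over $[j/n,(j+1)/n]$. By dominated convergence, $a_k\to2\arcsin\sqrt s$ whenever $k/n\to s$. Parts (i) and (ii) use Lemma 4 below.

*Proof of (i).* Let $k_*=\lfloor(1-1/q)n-n^{2/3}\rfloor$ and $\ell_n=a_{k_*}-a_1$, so that $\ell_n\to\ell$.

Fix any $x'$. If $x$ is uniform and independent of $Y\sim Q(x',\cdot)$, then $d(x,Y)$ is binomial with parameters $n$ and $1-1/q$. By Hoeffding's inequality, we can therefore fix $x$ such that
$$Q\big(x',\{d(x,\cdot)\le k_*\}\big)\le\beta_n\triangleq e^{-2n^{1/3}}.$$
Let $\mu$ give mass $1/n$ to $x$ and the remaining mass to $x'$, and let $p=\mu Q$.

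Let $t_k$ be $(a_{k_*}-a_k)/\ell_n$ clipped to $[0,1]$. Put $\phi_k=\sinh(zt_k)$, $D=d(x,Y)$ and $f(Y)=\phi_D$. Then $t_0=t_1=1$, and $t_k=0$ for $k\ge k_*$. In the notation of Lemma 4, $\max(s_{k-1},s_k)$ vanishes unless $1\le k\le k_*$. In that range it is at most
$$\frac z{\ell_n}\cosh(zt_{k-1})\le\frac z{\ell_n}e^{z/(\ell_n\sqrt n)}\sqrt{1+\phi_k^2}.$$
Hence
$$\mathcal E(f)\le(1+o(1))\frac{z^2}{n^2\ell^2}\,\mathbb E_p\big[(1+f^2)\mathbf 1_{\{1\le D\le k_*\}}\big].\tag{11}$$

Let $M=\mathbb E_{Q(x,\cdot)}f^2$. Since $Q(x,x)\ge1-\delta$, identity (10) gives $M\ge\delta$ and
$$\mathbb E_{Q(x,\cdot)}\big[(1+f^2)\mathbf 1_{\{D\ge1\}}\big]=1+M-Q(x,x)\cosh^2z\le M .$$
The expectation in (11) is thus at most $M/n+\beta_n\cosh^2z=(1+o(1))M/n$. On the other hand,
$$\operatorname{Var}_pf\ge\frac Mn-\Big(\frac{\sqrt M}n+\beta_n\sinh z\Big)^2=(1-o(1))\frac Mn .$$
Therefore $t_{\rm rel}(p)\ge(1-o(1))n^2\ell^2/z^2=(1-o(1))T_\delta$. ∎

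*Proof of (ii).* Let $\phi_k$ be $a_k$ clipped to $[a_b,a_{n-b}]$, and put $f(y)=\phi_{d(x,y)}$. The event $\{b\le d(x,Y)\le n-b\}$ is disjoint from both balls, so Lemma 4 gives $\mathcal E(f)\le\psi/n^2$.

The function $f$ equals $a_b$ on one ball and $a_{n-b}$ on the other, and each ball has mass at least $1/2-\psi$. Hence
$$\operatorname{Var}_pf\ge\tfrac14(1-2\psi)(a_{n-b}-a_b)^2.$$
Finally, $(a_{n-b}-a_b)/2\to\pi/2-2\arcsin\sqrt\gamma=\arcsin(1-2\gamma)$. ∎

*Proof of (iii).* By the Gilbert–Varshamov bound, there is a set $\mathcal C\subset\Omega$ with pairwise distances greater than $n/4$ and $|\mathcal C|\ge q^{n/6}$. Let $\mu$ be uniform on $\mathcal C$, and let $R=\lfloor n/8\rfloor-1$. For $x\in\mathcal C$, let $\sqrt{f_x(y)}$ be $(R+1-d(x,y))/R$ clipped to $[0,1]$.

Given $Y_{-i}$, the function $f_x$ is constant unless all $q$ completions lie in the shell $\{1\le d(x,\cdot)\le R+1\}$. In that case its values are $k^2/R^2$ and $\kappa=(k+1)^2/R^2$, for some integer $k\ge0$. Its conditional entropy is then at most
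$$\mathbb E\big[f_x\log(f_x/\kappa)-f_x+\kappa\mid Y_{-i}\big]\le\mathbb E\big[(f_x-\kappa)^2/\kappa\mid Y_{-i}\big]\le4/R^2 .$$
The shells are disjoint and avoid $\mathcal C$, so their total mass is at most $\delta$. Thus
$$\sum_{x\in\mathcal C}\sum_i\mathbb E_p\operatorname{Ent}(f_x\mid Y_{-i})\le4n\delta/R^2 .$$

Put $m_x=\mathbb E_pf_x$ and $b_x=\min(p(x),1/|\mathcal C|)$. Then $\sum m_x\le1$ and $\sum b_x\ge1-\delta\ge1/2$. The integrand in $\operatorname{Ent}_pf_x=\mathbb E_p[f_x\log(f_x/m_x)-f_x+m_x]$ is nonnegative. Keeping only the point $x$, we obtain, when $b_x>0$,
$$\operatorname{Ent}_pf_x\ge b_x\log\frac1{m_x}-b_x\ge b_x\log\frac1{b_x}-m_x\ge b_x\log|\mathcal C|-m_x .$$
The middle step uses $b\log(b/m)\ge b-m$. The resulting bound is trivial when $b_x=0$. Hence $\sum_x\operatorname{Ent}_pf_x\ge\frac n{12}\log q-1$, and comparing the two sums proves the claim. ∎

**Lemma 4.** *Let $p$ be any law on $\Omega$, let $D=d(x,Y)$, and let $f(Y)=\phi_D$ for some numbers $\phi_0,\dots,\phi_n$. Put $s_j=|\phi_{j+1}-\phi_j|/(a_{j+1}-a_j)$ for $0\le j<n$, and $s_{-1}=s_n=0$. Then*
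$$\mathcal E(f)\le n^{-2}\,\mathbb E_p\max(s_{D-1},s_D)^2 .$$

*Proof.* A conditional variance is at most the mean squared error of any predictor. When $Y_{-i}$ differs from $x_{-i}$ in $j$ places, predict $f(Y)$ by $\phi_j+\frac{j+1}{n+1}(\phi_{j+1}-\phi_j)$.

On $\{D=k\}$, the $n-k$ coordinates that agree with $x$ have $j=k$, and the other $k$ coordinates have $j=k-1$. The squared errors therefore sum to
$$\frac{(k+1)s_k^2+(n+1-k)s_{k-1}^2}{(n+1)^2}\le\frac{n+2}{(n+1)^2}\max(s_{k-1},s_k)^2\le\frac1n\max(s_{k-1},s_k)^2 .$$
Divide by $n$ and take expectations. ∎

### 7.3 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $\sigma(A)$ be the probability that one round succeeds and outputs a point of $A$. Let $\sigma'(A)$ be the same probability when the exact stationary chain generates the trajectory, still with the weights $\hat r$. By Lemmas 6, 2 and 3,
$$|\sigma(A)-\sigma'(A)|\le\frac\eta{8B}+4\varepsilon\big(4\sqrt K+\sqrt{T_0}\log_2(2K)\big).\tag{12}$$

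Consider now the stationary trajectory. Put $\hat S_j=\sum_{l\le j}\hat r(Z_l)$ and $S=\sum_{l\le J}r(Z_l)$. Given the trajectory, $\tau=j$ with probability $\theta_j/(BJ)$, where
$$\theta_j=\min(\hat S_j,BJ)-\min(\hat S_{j-1},BJ).$$
We have $\theta_j\le\hat r(Z_j)$ and $\sum_j(\hat r(Z_j)-\theta_j)=(\hat S_J-BJ)_+$. Consequently,
$$\sum_j|\theta_j-r(Z_j)|\le2\sum_j|\hat r(Z_j)-r(Z_j)|+(S-BJ)_+ .$$
By stationarity, $\mathbb E\sum_jr(Z_j)\mathbf 1_A(Z_j)=J\mu(A)$. Lemmas 7 and 8 therefore give
$$|B\sigma'(A)-\mu(A)|\le2\mathbb E_p|\hat r-r|+\mathbb E(S/J-B)_+\le18n\varepsilon\sqrt{\log(2n)}+12n^2\varepsilon^2+\frac\eta8.\tag{13}$$

We have $B\le C\log(1/\eta)$ and $K\le CT_0\log(1/\eta)$. If the constant in (7) is small enough, (12) and (13) imply $|B\sigma(A)-\mu(A)|\le\eta/2$ for all $A$. The output has law $\sigma/\sigma(\Omega)$, and
$$\Big|\frac{\sigma(A)}{\sigma(\Omega)}-\mu(A)\Big|\le\frac{\sigma(A)}{\sigma(\Omega)}\,|1-B\sigma(\Omega)|+|B\sigma(A)-\mu(A)|\le\eta .$$
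A round succeeds with probability $\sigma(\Omega)\ge3/(4B)$ and uses at most $K+nJ\le2K$ evaluations. This proves the bound on the cost. ∎

*Proof of Corollary 1.* Suppose that a member of $\mathcal F$ has error $e^2$, meaning that the left side of **A2** equals $e^2$. The square root of its likelihood ratio against the true system has mean $(1-e^2/2)^m$. By Markov's inequality, its likelihood reaches that of the true system with probability at most $\exp(-me^2/2)$. A union bound shows that, with probability at least $1-\beta$, **A2** holds with $\varepsilon^2=2\log(|\mathcal F|/\beta)/m$. The condition on $m$ then gives (7). ∎

In the next four lemmas, $p=\mu Q_{\rm flat}$ and $w_i(y)=1/(q\,p_i(y_i\mid y_{-i}))$.

**Lemma 5.** *Identity (9) holds. In particular, $0\le r\le n+1$ and $w_i\le n+1$.*

*Proof.* Let $E_i$ average a function uniformly over its $i$-th coordinate. These operators are commuting projections. The probability mass function of the corrupted string at rate $\rho$ is
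$$p^\rho=\prod_i\big((1-\rho)I+\rho E_i\big)\mu.$$
Since $(E_i-I)((1-\rho)I+\rho E_i)=(1-\rho)(E_i-I)$, we have
$$\sum_i(E_i-I)p^\rho=(1-\rho)\,\partial_\rho p^\rho .$$
Integrating by parts over $[0,1]$ gives $\sum_i(E_i-I)p=p-\mu$. Divide by $p$ and use $E_ip/p=w_i$. The bounds follow because $r$ and all the $w_i$ are nonnegative. ∎

**Lemma 6.** *The law $p$ satisfies (8) with $T=T_0$. Moreover, for all $f$,*
$$\mathbb E_\mu f^2\le2\|f\|^2+8T_0\,\mathcal E(f).\tag{14}$$

*Proof.* Fix the clean string $x$. Let $m(\rho)$ and $v(\rho)$ be the mean and variance of $f$ at rate $\rho$, and let $V=\int_0^1v$. Then $m(0)=f(x)$ and $m(1)=\nu f$.

Recall that $(1-1/n)^n\ge1/4$. The corrupted law thus gives $x$ mass at least $1/4$ when $\rho\le1/n$, and it dominates $\nu/4$ when $\rho\ge1-1/n$. In these two ranges, respectively,
$$|m(\rho)-m(0)|\le2\sqrt{v(\rho)},\qquad|m(\rho)-m(1)|\le2\sqrt{v(\rho)}.\tag{15}$$

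Lemma 9(a) gives $m'^2\le nv/(\rho(1-\rho))$. By Cauchy–Schwarz, the oscillation of $m$ on $[\frac1{2n},1-\frac1{2n}]$ is at most $\sqrt{2nV\log(2n)}$. Each of the intervals $[\frac1{2n},\frac1n]$ and $[1-\frac1n,1-\frac1{2n}]$ contains a point where $v\le2nV$. Applying (15) at these two points, we obtain, for $\rho=0$ and for $\rho\in[\frac1{2n},1-\frac1{2n}]$,
$$|m(\rho)-m(1)|\le\Delta\triangleq\sqrt{nV}\big(\sqrt{32}+\sqrt{2\log(2n)}\big),\qquad\Delta^2\le39\,nV\log(2n).$$
Using (15) again, $|m(\rho)-m(1)|\le\Delta+2\sqrt{v(\rho)}$ for all $\rho$. Hence
$$\mathbb E[(f(Y)-\nu f)^2\mid X=x]\le9V+2\Delta^2\le100\,nV\log(2n),$$
and $(f(x)-\nu f)^2\le\Delta^2$ obeys the same bound.

Average over $x\sim\mu$ and apply Lemma 9(b). This gives (8), and also $\mathbb E_\mu(f-\nu f)^2\le T_0\mathcal E(f)$. By (8), $|\nu f|\le\|f\|+\sqrt{T_0\mathcal E(f)}$. Thus $(\mathbb E_\mu f^2)^{1/2}\le\|f\|+2\sqrt{T_0\mathcal E(f)}$, which implies (14). ∎

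**Lemma 7.** *Let $Z_1,\dots,Z_J$ be a stationary chain with kernel $P^n$, and let $S=\sum_jr(Z_j)$. Then $\mathbb E(S/J-B)_+\le9e^{-B/22}=\eta/8$.*

*Proof.* We use a discrete form of Kac's moment argument [24]. Let $R$ be multiplication by $\sqrt r$, and let $G=\sum_{j=1}^{J-1}P^{nj}$, which is positive semidefinite. For $0\le\lambda<1$,
$$(1-\lambda)\sum_{j\ge1}\lambda^{nj}=\frac{\lambda^n}{1+\lambda+\dots+\lambda^{n-1}}\le\frac1n.$$
Applying (14) to $G^{1/2}f$ therefore gives
$$\|RG^{1/2}f\|^2=\mathbb E_\mu(G^{1/2}f)^2\le(2J+8T_0/n)\|f\|^2\le10J\|f\|^2 .$$
Thus $\|RGR\|\le10J$. Since $r\le n+1\le J$, we get $\|R(I+G)R\|\le11J$.

Expand $S^k$ and order the time indices. The first index has at most $J$ values, and each gap lies in $\{0,\dots,J-1\}$. Since all terms are nonnegative and $\|\sqrt r\|=1$, the Markov property gives
$$\mathbb ES^k\le k!\,J\,\big\langle\sqrt r,\,(R(I+G)R)^{k-1}\sqrt r\big\rangle\le k!\,J(11J)^{k-1}.$$
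Summing the exponential series, $\mathbb Ee^{S/(22J)}\le12/11$. The claim follows from $s_+\le22e^{s/22-1}$. ∎

**Lemma 8.** *Under* **A2**, *$\mathbb E_p|\hat r-r|\le9n\varepsilon\sqrt{\log(2n)}+6n^2\varepsilon^2$.*

*Proof.* We first bound $\mathbb E_pw_i^2$. Let $N$ be the number of resampled coordinates other than $i$. It is uniform on $\{0,\dots,n-1\}$. Given the clean string, the set of these coordinates and $Y_{-i}$, coordinate $i$ is resampled with probability $(N+1)/(n+1)$. Hence, for every symbol $a$,
$$q\,p_i(a\mid Y_{-i})\ge\mathbb E\Big[\frac{N+1}{n+1}\,\Big|\,Y_{-i}\Big].$$
By Jensen's inequality,
$$\mathbb E_pw_i^2=\mathbb E_p\sum_a\frac1{q^2p_i(a\mid Y_{-i})}\le\mathbb E\,\frac{n+1}{N+1}\le\tfrac32(1+\log n)\le2\log(2n).$$

Put $\xi_i=\sqrt{\hat p_i(Y_i\mid Y_{-i})/p_i(Y_i\mid Y_{-i})}-1$, so that $\sum_i\mathbb E_p\xi_i^2\le n\varepsilon^2$. The $i$-th summand in (6) is $\hat w_i=w_i(1+\xi_i)^{-2}$. Truncating it at $n+1$ does not change $\hat r$.

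For $\xi\ge-1/2$ we have $|(1+\xi)^{-2}-1|\le6|\xi|$, and for $\xi<-1/2$ we have $1\le4\xi^2$. Since $w_i\le n+1$, it follows that
$$|\min(\hat w_i,n+1)-w_i|\le6w_i|\xi_i|+4(n+1)\xi_i^2 .$$
By (9) and $r\ge0$, the sum of the left sides bounds $|\hat r-r|$. Cauchy–Schwarz now gives
$$\mathbb E_p|\hat r-r|\le6n\varepsilon\sqrt{2\log(2n)}+4n(n+1)\varepsilon^2,$$
which implies the claim. ∎

### 7.4 Proof of Theorem 5

*Proof.* Let $\mu^0$ be uniform on $\{0^n,1^n\}$. Under $\mu^1$, draw $W$ with density $\frac32w^2$ on $[-1,1]$, and then draw $n$ independent bits with mean $(1+W)/2$. We have
$$\mu^1(\{0^n,1^n\})\le3\int_{-1}^1\Big(\frac{1+w}2\Big)^ndw=\frac6{n+1}\le\frac12 .$$
Put $s=n\varepsilon/3$, $\mu^s=(1-s)\mu^0+s\mu^1$ and $p^s=\mu^sQ_{\rm flat}$. Then $\|\mu^s-\mu^0\|_{TV}\ge s/2$.

The variable $(1-\rho)W$ has density $\frac34(1-t^2)$ on $[-1,1]$. Hence $p^0$ and $p^1$ are mixtures of independent bits whose common mean has law $\mathrm{Beta}(1,1)$ and $\mathrm{Beta}(2,2)$, respectively. The number $j$ of ones in $Y_{-i}$ has the respective laws
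$$\pi_0(j)=\frac1n,\qquad\pi_1(j)=\frac{6(j+1)(n-j)}{n(n+1)(n+2)}\le\frac32\pi_0(j).$$
The conditional probabilities of $Y_i=1$ are $(j+1)/(n+1)$ and $(j+2)/(n+3)$. They differ by at most $1/(n+3)$.

Let $\hat p$ be the system of conditionals of $p^0$, and let $\pi_s=(1-s)\pi_0+s\pi_1\ge\frac23\pi_1$. The conditional of $p^s$ mixes the two conditionals above, with weight $s\pi_1(j)/\pi_s(j)$ on the second. Using $H^2\le\chi^2$, the left side of **A2** for $p^s$ is at most
$$\sum_{j=0}^{n-1}\frac{s^2\pi_1(j)^2}{\pi_s(j)}\cdot\frac{(n+1)^2}{(n+3)^2(j+1)(n-j)}\le\frac{9s^2(n+1)}{(n+2)(n+3)^2}\le\varepsilon^2 .$$
The same $\hat p$ thus satisfies **A2** for both $\mu^0$ and $\mu^s$. The algorithm has the same output law in both cases, so its error is at least $s/4=n\varepsilon/12$ in one of them. ∎

### 7.5 Technical Results

**Lemma 9.** *(a) Let $m(u)$ and $v(u)$ be the mean and variance of $f$ under $N_u(x,\cdot)$. For $0<u<1$,*
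$$m'(u)^2\le\frac{n\,v(u)}{u(1-u)}.$$

*(b) Let $X\sim\mu$, let $u$ be an independent random rate, and let $Y\sim N_u(X,\cdot)$ have marginal law $p$. Then $\mathbb E\operatorname{Var}(f(Y)\mid X,u)\le n\,\mathcal E(f)$.*

*Proof.* (a) With $D=d(x,y)$, we have $N_u(x,y)=(u/(q-1))^D(1-u)^{n-D}$. Differentiating gives $m'(u)=\operatorname{Cov}(f,D)/(u(1-u))$. Apply Cauchy–Schwarz with $\operatorname{Var}D=nu(1-u)$.

(b) Given $(X,u)$, the coordinates of $Y$ are independent. By the Efron–Stein inequality and then the law of total variance,
$$\mathbb E\operatorname{Var}(f\mid X,u)\le\sum_i\mathbb E\operatorname{Var}(f\mid X,u,Y_{-i})\le\sum_i\mathbb E\operatorname{Var}(f\mid Y_{-i})=n\,\mathcal E(f).\qquad∎$$

The last lemma is an elementary bound of the kind studied in [25].

**Lemma 10.** *Let $\mathbf P$ and $\hat{\mathbf P}$ be laws of a finite sequence with values in a finite set, and let $\mathbf P$ have full support. Let $h_k$ be the squared Hellinger distance between their conditional laws of the $k$-th term given the past, and put $G=\mathbb E_{\mathbf P}\sum_kh_k$. Then $\|\mathbf P-\hat{\mathbf P}\|_{TV}\le4\sqrt G$.*

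*Proof.* Write the $k$-th conditional likelihood ratio as $(1+\xi_k)^2$, with $\xi_k\ge-1$. Under $\mathbf P$ and given the past, $\xi_k$ has mean $-h_k/2$ and second moment $h_k$. By orthogonality of martingale differences, $\mathbb E|\sum_k\xi_k|\le\sqrt G+G/2$.

The probability that some $\xi_k<-1/2$ is at most $4G$. Outside this event, $\log(1+\xi_k)\ge\xi_k-\xi_k^2$ for all $k$, and so
$$1-\prod_k(1+\xi_k)^2\le2\Big|\sum_k\xi_k\Big|+2\sum_k\xi_k^2 .$$
Therefore
$$\|\mathbf P-\hat{\mathbf P}\|_{TV}=\mathbb E\Big(1-\prod_k(1+\xi_k)^2\Big)_+\le2\sqrt G+7G.$$
This is at most $4\sqrt G$ when $\sqrt G\le1/4$, and the claim is trivial otherwise. ∎
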